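# Least Squares with Interactive Fixed Effects: Nested Regressors, Unique Roots and a Noise Threshold for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy effects under interactive fixed effects are usually computed by iterating on a nonconvex least squares criterion. We ask for which regressors, and at what noise level, a point where the computation stops is the right one. The number of factors is known, and the factors are strong in the *base block*, the part of the panel orthogonal to all rows and columns of the regressors. We call the regressors *nested* if, in suitable coordinates, they span the treated cells of a staggered rollout. Event studies are the leading case.

For nested regressors and noise below a fixed fraction of the factor signal, the normal equations have exactly one root whose base block is well above the noise level, and this root is accurate. Every other regressor space admits a false root of this kind for some factor structure. This converse requires the number of factors to be at least the row and column dimensions of that space and at most half those of the panel. If the regressors are nested and the noise is small relative to the signal of every adoption cohort, or of every interval between adoptions, the sample criterion has a single local minimum. The constants do not depend on the number of cohorts, and the threshold has the right order in a balanced one-factor rollout. As an application, we obtain a root-$S$ limit law for quantile policy effects under selection on the loadings, with $S$ independent groups, one adoption date and no group-level covariates.

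## 1. Introduction

Many policies are assigned to groups, such as industries or states, whose outcomes would not otherwise have moved in parallel. Interactive fixed effects (Bai, 2009) are a standard remedy, because they let adoption depend on a group's exposure to common shocks (Gobillon and Magnac, 2016). Xu, Gao, Oka and Whang (2022), henceforth XGOW, carry this approach to distributional analysis. They run a quantile regression in each group-period cell. They then regress each estimated coefficient on period-specific policy dummies and latent factors, alternating between principal components and least squares.

The second step is nonconvex. XGOW study it along the iteration started from ordinary least squares. One of their supplementary assumptions is that the average factor component of the treated groups is of order $S^{-1/2}$. This makes the starting value consistent, but excludes the selection that motivates the model. Without it, one needs to know whether a solution of the normal equations, or a local minimum, is the solution described by the asymptotic theory.

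Earlier work does not settle this question. Jiang, Yang, Gao and Hsiao (2021) study how the recursion depends on its starting value. Moon and Weidner (2026) exhibit several local minima and propose convex initial estimators. Athey et al. (2021), Bai and Ng (2021) and Yan and Wainwright (2024) use convex or spectral imputation. In optimization, absence of spurious minima is known under restricted isometry, or under random sampling with a penalty (Ge, Lee and Ma, 2016; Ge, Jin and Zheng, 2017). Policy designs satisfy neither condition.

The closest result we know is that of Yalçın, Zhang, Lavaei and Sojoudi (2021). They construct deterministic completion problems with many spurious minima. They also show that a noiseless symmetric problem with one observed block row and column has none when all blocks have full rank. Wang (2022) studies uniqueness of exact staircase completions, and Söderström (1975) gives analogous uniqueness results for population criteria in system identification.

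We treat arbitrary linear spaces of regressors and the sample criterion. Throughout, the number of factors $r$ is known and the factors are strong in the base block. There are three contributions.

First, we characterize the regressors for which the normal equations determine the estimator. For nested regressors and noise below a fixed fraction of the signal, only one root has a base block well above the noise level (Theorem 3.1). For any non-nested space whose row and column dimensions are at most $r$, this fails for some factor structure, provided the panel has at least $2r$ groups and $2r$ periods (Theorem 3.2).

Second, we find the noise level at which a nested criterion acquires additional local minima. There are none while the noise is small relative to the signal of each cohort, or of each interval between adoptions (Theorem 3.3). In a balanced one-factor rollout with $G$ cohorts, this level is of order $G^{-1/2}$ times the total signal, and a constant multiple of it does create another local minimum (Theorem 3.4). Thus a vanishing noise-to-signal ratio is not sufficient for uniqueness. Covariates without a dominant principal component can be added (Proposition 3.1).

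Third, we return to quantile policy effects. Under independent errors, uniqueness holds in staggered designs as soon as the factor variation between consecutive adoptions diverges, however slowly. For one adoption date, no covariates and independent groups, we recover the influence function of XGOW under selection on the loadings.

Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 applies them to treatment effects, and Section 5 concludes. All proofs are in the supplement that follows.

## 2. Model and Estimation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The $k$th largest singular value of $A$ is $\sigma_k(A)$, its pseudo-inverse is $A^+$, and $[A]_r$ is a best approximation of rank at most $r$. For subspaces $\mathcal D$ and $\mathcal T$, the space $\mathcal D\otimes\mathcal T$ is spanned by the matrices $ab'$ with $a\in\mathcal D$ and $b\in\mathcal T$. The orthogonal projection on $\mathcal D$ is $P_{\mathcal D}$, and $P_{\mathcal D}^\perp=I-P_{\mathcal D}$. The $t$th coordinate vector is $e_t$.

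### 2.1 Model

In XGOW, the $u$th conditional quantile of an individual outcome in group $s\le S$ and period $t\le T$ is $z'\alpha_{st}(u)$, where $z$ collects individual characteristics and

$$
\alpha_{jst}(u)=\delta_{jt}(u)d_{st}+x_{st}'\beta_j(u)+f_{jt}(u)'\lambda_{js}(u)+\eta_{jst}(u).
$$

Fix $(j,u)$ and collect the cell-level quantile regression estimates in an $S\times T$ matrix $Y$. Then

$$
Y=X^*+L^*+E,\qquad X^*\in\mathcal X,\qquad \operatorname{rank}L^*=r. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^{S\times T}$ is the span of the regressors, $L^*$ is the factor component, and $E$ is the sum of the group-level and first-step errors. The results of Section 3 are deterministic and apply to any data of the form (1).

A specification may also contain terms $\mathcal A\otimes\mathbb R^T+\mathbb R^S\otimes\mathcal B$. Examples are additive effects, group-specific trends, and group characteristics with period-specific coefficients. We partial these out first, by compressing all matrices to $\mathcal A^\perp\otimes\mathcal B^\perp$.

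### 2.2 Estimation

Let $\mathcal P$ be the orthogonal projection on $\mathcal X$, and let $\mathcal M=I-\mathcal P$. Concentrating out the regression coefficients gives

$$
\mathrm{SSR}(L)=\|R(L)\|_F^2,\qquad R(L)=\mathcal M(Y-L),\qquad L=UV',
$$

with $U\in\mathbb R^{S\times r}$ and $V\in\mathbb R^{T\times r}$. The pair $(U,V)$ is a *root* if it solves the normal equations

$$
R(L)V=0,\qquad R(L)'U=0. \tag{2}
$$

It is a *second-order point* if, in addition, the Hessian in $(U,V)$ is positive semidefinite. Every local minimizer is a second-order point. We use the same words for the product $L$. Uniqueness always refers to $L$, which determines the fitted regression part $\mathcal P(Y-L)$.

The iteration of Bai (2009) used by XGOW is

$$
L^{(m+1)}=\big[L^{(m)}+R(L^{(m)})\big]_r, \tag{3}
$$

and their starting value corresponds to $L^{(0)}=0$. Any limit of (3) is a root.

### 2.3 Nested Regressors

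**Definition 2.1.** The space $\mathcal X$ is *nested* if

$$
\mathcal X=\sum_{g=1}^{G-1}\mathcal D_g\otimes\mathcal T_g
$$

for subspaces $\mathcal D_1\subset\dots\subset\mathcal D_{G-1}\subset\mathbb R^S$ and $\mathbb R^T\supset\mathcal T_1\supset\dots\supset\mathcal T_{G-1}$.

The main examples are the following. They remain nested after additive terms are partialled out.

- **(a) One adoption date $T_0$, with period-specific effects.** Here $G=2$, $\mathcal D_1$ is spanned by the indicator $d$ of the treated groups, and $\mathcal T_1=\operatorname{span}\{e_t:t\ge T_0\}$.
- **(b) Staggered adoption, with cohort-by-period effects.** The space $\mathcal D_g$ is spanned by the indicators of the first $g$ cohorts, and $\mathcal T_g$ by the periods from the $g$th adoption date onward.
- **(c) Staggered adoption, with a separate effect in each treated cell.** This is as in (b), except that $\mathcal D_g$ contains all vectors supported on the first $g$ cohorts.

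A single policy dummy with several adoption dates is not nested.

Put $\mathcal D_0=\{0\}$, $\mathcal D_G=\mathbb R^S$, $\mathcal T_0=\mathbb R^T$ and $\mathcal T_G=\{0\}$. Choose orthonormal coordinates in which row block $g$ is $\mathcal D_g\cap\mathcal D_{g-1}^\perp$ and column block $h$ is $\mathcal T_{h-1}\cap\mathcal T_h^\perp$. Every matrix $A$ then has $G\times G$ blocks $A_{gh}$, and $\mathcal M$ retains exactly those with $h\le g$. Subscripts such as $A_{\ge g,<h}$ select several blocks, and a dot selects all of them.

In example (c), the row blocks are the cohorts, with the never-treated groups last. The column blocks are the intervals between adoptions, with the common pre-period first.

## 3. Properties of the Criterion

### 3.1 Assumptions

For any $\mathcal X$, let $\mathcal D$ be the span of the columns of its elements and $\mathcal T$ the span of their rows. The *base block* of $L$ is $P_{\mathcal D}^\perp LP_{\mathcal T}^\perp$, and its strength is

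$$
\rho(L)=\sigma_r\big(P_{\mathcal D}^\perp LP_{\mathcal T}^\perp\big).
$$

For nested regressors, $\rho(L)=\sigma_r(L_{G1})$. The signal and noise levels are

$$
\sigma=\|L^*\|,\qquad \varepsilon=\|\mathcal ME\|.
$$

**Assumption 3.1.** The matrix $L^*$ has rank $r\ge1$, and $\rho(L^*)\ge\sigma/\kappa$ for some $\kappa\ge1$.

This is the usual requirement that the factors be visible among the controls before treatment. It places no restriction on the similarity of treated and control loadings. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $(r,\kappa)$. In particular, they do not depend on $S$, $T$ or $G$.

### 3.2 Main Results

**Theorem 3.1.** *Let $\mathcal X$ be nested and let Assumption 3.1 hold. There are constants $c$ and $C$ such that, if $\varepsilon\le c\sigma$, the criterion has a local minimizer $\widehat L$ with $\|\widehat L-L^*\|_F\le C\varepsilon$ and the following properties.*

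*(i) It is the only root with $\rho(L)>C\varepsilon$.*

*(ii) If $\sqrt G\,\varepsilon\le c\sigma$, it is the unique global minimizer.*

*(iii) Iteration (3) converges to it from $L^{(0)}=Y\,[P_{\mathcal D}^\perp YP_{\mathcal T}^\perp]_r^+\,Y$.*

Part (i) is the main assertion. The root is not assumed to be close to the truth, bounded in advance, or locally optimal. The starting value in (iii) is a spectral imputation of the type used by Bai and Ng (2021) and Yan and Wainwright (2024).

Within the stated range of $r$, no other regressors have property (i).

**Theorem 3.2.** *Suppose that $\mathcal X$ is not nested and that*

$$
\max(\dim\mathcal D,\dim\mathcal T)\le r\le\tfrac12\min(S,T).
$$

*There are constants $\kappa$ and $c$, depending only on $r$ and on $\mathcal X$ as a subspace of $\mathcal D\otimes\mathcal T$, and an $L^*$ satisfying Assumption 3.1, with the following property. Whenever $\varepsilon\le c\sigma$, iteration (3) has a fixed point $L$ with*

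$$
\rho(L)\ge c\sigma,\qquad \|\mathcal P(L-L^*)\|_F\ge c\sigma.
$$

*The fixed point can be taken to be a local minimizer if $\dim\mathcal X\le2$. The same holds if $\mathcal X$ is spanned by some of the products $a_ib_j'$ formed from a basis $(a_i)$ of $\mathbb R^S$ and a basis $(b_j)$ of $\mathbb R^T$.*

The error in the fitted regression part is $\mathcal PE-\mathcal P(L-L^*)$, so the false root distorts the policy effects. The constants are free of $S$ and $T$, so the failure persists in large panels.

The empirical specification of XGOW combines a common intercept with example (a), and it is not nested. Let $p$ be the post-period indicator and $\mathcal C$ the space of post-period contrasts. The regressors span

$$
\operatorname{span}(\mathbf 1\mathbf 1',dp')\oplus(\mathbb Rd\otimes\mathcal C).
$$

If $S,T_0\ge4$, apply Theorem 3.2 with $r=2$ and $E=0$ to the first summand, with $\mathcal C^\perp$ in place of $\mathbb R^T$. Restoring $\mathcal C$ adds the term $\|P_{\mathbb Rd}^\perp LP_{\mathcal C}\|_F^2$, which vanishes at the point obtained. Hence this specification has a spurious local minimum for some two-factor structure. Adding the treated-group dummy $d\mathbf 1'$ makes it nested.

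Theorem 3.1 leaves open the possibility of local minimizers with a weak base block. These are governed by

$$
\mu=\max\Big\{\min_{g\le G}\sigma_r(L^*_{g1}),\ \min_{h\le G}\sigma_r(L^*_{Gh})\Big\}.
$$

The first term is the weakest pre-period signal of a cohort. The second is the weakest signal of the controls between two adoption dates.

**Theorem 3.3.** *Let $\mathcal X$ be nested, let Assumption 3.1 hold, and let $\mu>0$. There is a constant $c$ such that, if $\varepsilon\le c\mu$, every second-order point equals the unique global minimizer $\widehat L$ of Theorem 3.1.*

**Theorem 3.4.** *Let $\mathcal X$ be nested, let Assumption 3.1 hold, and suppose that every block has at least $r$ rows and $r$ columns. For $2\le g\le G-2$, put*

$$
\nu_g=\|L^*_{\{g,g+1\},\cdot}\|_F+\|L^*_{\cdot,\{g,g+1\}}\|_F.
$$

*For every $\zeta>0$ there is a nonempty open set of errors with $\|\mathcal ME\|_F\le\nu_g+\zeta$ for which the criterion has a local minimizer with $\|L_{G1}\|\le\zeta$. If $\nu_g<\sigma/\kappa$ and $\zeta$ is small, this minimizer is not global.*

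To compare the two theorems, take example (c) with $r=1$ and $L^*=\mathbf 1\mathbf 1'$. Let half of the groups be never treated, and let half of the periods precede the first adoption. Divide the remaining groups and periods equally among $G-1\ge3$ cohorts and intervals. Then

$$
\kappa=2,\qquad \mu=\frac{\sigma}{2\sqrt{G-1}},\qquad \nu_g=4\mu.
$$

For large $G$, the smallest noise that creates a second local minimum therefore lies between $c\mu$ and $4\mu$.

General covariates can be included if none of their linear combinations has a dominant principal component.

**Proposition 3.1.** *Let the regressors span $\mathcal X\oplus\mathcal Z$, where $\mathcal X$ is nested, $\mathcal Z\perp\mathcal X$, and $\|Z\|^2\le\omega\|Z\|_F^2$ for all $Z\in\mathcal Z$. Let Assumption 3.1 hold and let $\mu>0$, with $\kappa$, $\mu$ and $G$ computed from $\mathcal X$. Let $\varepsilon$ be the spectral norm of $E$ after all regressors are projected out. There are constants $c$ and $C$ such that, if*

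$$
\varepsilon+\omega\sqrt G\,\sigma\le c\mu,
$$

*there is exactly one second-order point. It is the global minimizer, and it lies within $C\varepsilon$ of $L^*$ in Frobenius norm.*

## 4. Treatment Effects for Group-Level Policy

We now specialize to the quantile model without $x_{st}$; an intercept is counted as part of the factor component. We suppress $(j,u)$ and treat the loadings $\Lambda$, the factors $F$ and the adoption dates as nonrandom. Write $E=\eta+\xi$, where $\xi$ is the first-step error.

**Assumption 4.1.** As $S\to\infty$:

(i) The ratio $T/S$ is bounded away from zero and infinity, and $\lambda_s$ and $f_t$ are uniformly bounded.

(ii) The smallest eigenvalue of $T^{-1}\sum_{t<T_0}f_tf_t'$ is bounded away from zero, where $T_0$ is the first adoption date.

(iii) The errors $\eta_{st}$ have mean zero and uniformly bounded fourth moments, and $\max_{s,t}|\xi_{st}|=o_P(S^{-1/2})$.

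Let $N_{st}$ be the cell size. Under the sampling and density conditions of XGOW, Theorem 3 of Chetverikov, Larsen and Palmer (2016) gives $\mathbb P(|\xi_{st}|>x)\le Ce^{-cN_{st}x^2}$ for small $x$. The condition on $\xi$ then holds if $\min N_{st}/(S\log S)\to\infty$.

### 4.1 Staggered Adoption

**Corollary 4.1.** *Consider example (b) or (c) under Assumption 4.1, with independent errors $\eta_{st}$. Suppose that the smallest eigenvalue of $S^{-1}\sum\lambda_s\lambda_s'$, summed over the never-treated groups, is bounded away from zero. Suppose also that the smallest eigenvalue of $\sum f_tf_t'$, summed over a column block, diverges uniformly over the blocks. Then, with probability tending to one, the criterion has exactly one local minimizer. It is global, and $(ST)^{-1}\|\widehat L-L^*\|_F^2=O_P(S^{-1})$.*

No rate of divergence is required. The number of adoption dates may thus be of any order $o(T)$.

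### 4.2 Inference with One Adoption Date

**Theorem 4.1.** *Consider example (a) under Assumption 4.1. Suppose that the smallest eigenvalue of $S^{-1}[d,\Lambda]'[d,\Lambda]$ is bounded away from zero. Suppose also that the rows of $\eta$ are independent, that $\sum_l|\mathbb E\eta_{st}\eta_{sl}|$ is uniformly bounded, and that $\|\eta\|=O_P(\sqrt S)$.*

*Then, with probability tending to one, the global minimizer is unique and is the only root with $\rho(L)\ge S^{3/4}$. If the smallest eigenvalue of $\sum_{t\ge T_0}f_tf_t'$ diverges, it is also the only local minimizer. For each $t\ge T_0$, its policy coefficient satisfies*

$$
\sqrt S(\widehat\delta_t-\delta_t)=\Big(\frac1S\sum_{s}\tilde d_s^{\,2}\Big)^{-1}\frac1{\sqrt S}\sum_s\tilde d_s\eta_{st}+o_P(1),
$$

*where $\tilde d$ is the residual from regressing $d$ on $\Lambda$.*

This is the influence function of XGOW, but the treated and control groups may now have different mean loadings. No bias term appears because the autocovariances are summable.

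Suppose the conditions hold for finitely many pairs $(j,u)$, with groups jointly independent, and that the covariance matrix of the leading terms converges. Lyapunov's theorem then gives joint normality. This covers their average quantile treatment effect and their between- and within-inequality effects, which are linear combinations of the $\delta_{jt}(u)$.

## 5. Conclusion

Whether the normal equations of an interactive fixed effects regression can be trusted depends on the span of the regressors. Under Assumption 3.1 and small noise, nested regressors leave a single root with a strong base block. In the range of ranks covered by Theorem 3.2, no other regressors do so for all factor structures. Uniqueness among all local minima is more demanding, and is governed by the signal of individual cohorts or intervals.

We have assumed that $r$ is known and have allowed only the covariates of Proposition 3.1. The results describe where an iteration may stop; they do not assert that it converges from ordinary least squares. The false root of Theorem 3.2 is shown to be a local minimizer only in the cases listed there.

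# Supplementary Materials

## S.1 Proofs of the Main Results

In the proofs for nested regressors in Section 3, we use the block coordinates of Section 2.3. The criterion, the iteration and its starting value depend on $Y$ only through $\mathcal MY$. We may therefore assume that $Y=L^*+E$, where $E$ is block lower triangular and $\|E\|=\varepsilon$.

In those proofs, write $L^*=\Lambda F'$ with $F'F=I_r$. Assumption 3.1 gives $\|\Lambda\|=\sigma$ and $\sigma_r(F_1)\ge1/\kappa$. For $\Delta=L-L^*$,

$$
\mathrm{SSR}(L)-\mathrm{SSR}(L^*)=\|\mathcal M\Delta\|_F^2-2\langle E,\Delta\rangle. \tag{S.1}
$$

If $A$ is block lower triangular and $\Delta$ has rank at most $2r$, then

$$
|\langle A,\Delta\rangle|\le\sqrt{2r}\,\|A\|\min\big\{\|\Delta\|_F,\ \sqrt G\,\|\mathcal M\Delta\|_F\big\}. \tag{S.2}
$$

The second bound follows by applying the first to each $\Delta_{\ge h,h}$ and using the Cauchy–Schwarz inequality.

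**Proof of Theorem 3.1.**

*Step 1: existence.* Let

$$
\mathcal N=\{L:\operatorname{rank}L\le r,\ \|\mathcal M(L-L^*)\|_F\le\sigma/(2\kappa)\}.
$$

By Lemma S.4, $\mathcal N$ is compact and

$$
\|L_1-L_2\|_F\le C\|\mathcal M(L_1-L_2)\|_F\qquad(L_1,L_2\in\mathcal N). \tag{S.3}
$$

By (S.1)–(S.3), every minimizer of SSR on $\mathcal N$ lies within $C\varepsilon$ of $L^*$. For small $c$ the norm constraint is inactive. Such a minimizer $\widehat L$ is therefore a local minimizer, and $\rho(\widehat L)\ge\sigma/(2\kappa)$.

*Step 2: local uniqueness.* Let $L_1$ and $L_2$ be roots within $C\varepsilon$ of $L^*$. Their residuals satisfy $\|R_i\|\le C\varepsilon$. Put $\Delta=L_1-L_2$. By (2),

$$
\|\mathcal M\Delta\|_F^2=\langle R_2-R_1,\Delta\rangle=\langle R_2,L_1\rangle+\langle R_1,L_2\rangle.
$$

Since $L_1=L_1L_1^+L_1$, $R_2'L_2=0$ and $L_2R_2'=0$, we have $\langle R_2,L_1\rangle=\operatorname{tr}(R_2'\Delta L_1^+\Delta)$. The other term is analogous. Hence

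$$
\|\mathcal M\Delta\|_F^2\le C(\varepsilon/\sigma)\|\Delta\|_F^2.
$$

For small $c$, (S.3) forces $\Delta=0$.

*Step 3: part (i).* Let $L$ be a root for which $\theta=\varepsilon/\rho(L)$ is below a small constant. Apply Lemma S.1 with $g=G$, and use its notation. The equation $R(L)V=0$ gives

$$
U_h=\Lambda_h\Gamma_h+(EV)_hB_h^{-1}.
$$

Thus $\|U-\Lambda\|_F\le C(\theta\sigma+\varepsilon)$ and $\|V-F\|_F\le C\theta$, so

$$
\|L-L^*\|_F\le C(\theta\sigma+\varepsilon). \tag{S.4}
$$

When $\theta$ and $c$ are small, this is at most $\sigma/(2\kappa)$. Then $\rho(L)\ge\sigma/(2\kappa)$ and $\theta\le2\kappa\varepsilon/\sigma$. Substituting in (S.4) gives $\|L-L^*\|_F\le C\varepsilon$. Step 2 now yields $L=\widehat L$.

*Step 4: part (ii).* If $\mathrm{SSR}(L)\le\mathrm{SSR}(L^*)$, then (S.1) and (S.2) give

$$
\|\mathcal M(L-L^*)\|_F\le2\sqrt{2rG}\,\varepsilon.
$$

So $L\in\mathcal N$, and Steps 1 and 2 apply.

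*Step 5: part (iii).* In block coordinates $L^{(0)}=Y_{\cdot1}[Y_{G1}]_r^+Y_{G\cdot}$, and $\|[Y_{G1}]_r-L^*_{G1}\|\le2\varepsilon$. Lemma S.4 gives $\|L^{(0)}-L^*\|_F\le C\varepsilon$. By (S.1)–(S.3), there is a constant $C_1$ such that every $L\in\mathcal N$ with $\mathrm{SSR}(L)\le\mathrm{SSR}(L^{(0)})$ lies within $C_1\varepsilon$ of $L^*$.

The best-approximation property in (3) gives

$$
\mathrm{SSR}(L^{(m)})\ge\mathrm{SSR}(L^{(m+1)})+\|\mathcal P(L^{(m+1)}-L^{(m)})\|_F^2. \tag{S.5}
$$

Suppose that $\|L^{(m)}-L^*\|_F\le C_1\varepsilon$. The matrix truncated in (3) is $L^*+E+\mathcal P(L^{(m)}-L^*)$, so

$$
\|L^{(m+1)}-L^*\|_F\le2\sqrt{2r}(1+C_1)\varepsilon.
$$

Hence $L^{(m+1)}\in\mathcal N$, and (S.5) restores the bound $C_1\varepsilon$.

The sequence therefore stays within $C_1\varepsilon$ of $L^*$, and $\mathcal P(L^{(m+1)}-L^{(m)})\to0$. Each limit point $L$ is then a best rank-$r$ approximation of $L+R(L)$, and so is a root. By Step 2 it equals $\widehat L$. $\square$

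**Proof of Theorem 3.2.** As in Yalçın et al. (2021), the example lies close to an unidentified one. Choose orthonormal coordinates in which $\mathcal X$ is supported on the upper left $r\times r$ block. Take $\Omega$, $W_1$, $W_2$, $\psi$ and $X_*\ne0$ from Lemma S.3. Since $X_*$ is nondegenerate, we may perturb $\Omega$ to be invertible.

Put $D=\Omega^{-1}$. Let $B$ be $W_1D$ padded with zeros to $S-r$ rows, and let $A$ be $DW_2$ padded with zeros to $T-r$ columns. Then

$$
\psi(X)=\|B\{(D+X)^{-1}-D^{-1}\}A\|_F^2.
$$

For $\tau>0$, define

$$
L^*=\begin{pmatrix}D&\tau A\\ \tau B&\tau^2BD^{-1}A\end{pmatrix},\qquad
L=\begin{pmatrix}\tilde D&\tau\tilde A\\ \tau\tilde B&\tau^2\tilde B\tilde D^{-1}\tilde A\end{pmatrix},
$$

where

$$
\tilde A=A+\tau\dot A,\qquad \tilde B=B+\tau\dot B,\qquad \tilde D=D+X+\tau^2\dot D,
$$

with $X\in\mathcal X$ and $\dot D\perp\mathcal X$. The variables $(X,\dot A,\dot B,\dot D)$ are coordinates for the rank-$r$ matrices with an invertible upper left block. When $E=0$,

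$$
\tau^{-4}\mathrm{SSR}(L)=\|\dot A\|_F^2+\|\dot B\|_F^2+\|\dot D\|_F^2+\|\tilde B\tilde D^{-1}\tilde A-BD^{-1}A\|_F^2.
$$

The right-hand side is smooth at $\tau=0$. There it has the nondegenerate critical point $(X_*,0,0,0)$, which is a minimizer whenever $X_*$ is a local minimizer of $\psi$.

Its derivatives near this point, and the inverse Hessian, are bounded independently of $S$ and $T$. By the implicit function theorem, the critical point persists with the same Hessian signature for some small $\tau$ independent of $S$ and $T$. Fix this $\tau$.

Noise adds $-2\langle\mathcal ME,L\rangle$ and a constant to SSR. The first two derivatives of $L$ in unit directions have bounded norm, and rank bounded in terms of $r$. The first two derivatives of the added term are therefore $O(\varepsilon)$. So the critical point persists for $\varepsilon\le c\sigma$.

The lower right blocks show that $\rho(L^*)$ and $\rho(L)$ are at least a constant multiple of $\tau^2$. Also $\|\mathcal P(L-L^*)\|_F\ge\|X_*\|_F/2$. Finally, $\|R(L)\|\le\varepsilon+O(\tau^2)<\sigma_r(L)$. Together with (2), this shows that $L$ is a fixed point of (3). $\square$

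**Proof of Theorem 3.3.** Transposing and reversing the order of the blocks interchanges the two terms in $\mu$. We may therefore assume that $\mu=\min_g\sigma_r(L^*_{g1})$. Then $\sigma_r(\Lambda_g)\ge\mu$ for every $g$. Since $\Lambda'\Lambda=\sum_g\Lambda_g'\Lambda_g$,

$$
\sqrt G\,\mu\le\sigma. \tag{S.6}
$$

Thus Theorem 3.1(ii) applies.

Let $L$ be a second-order point. We show by induction that

$$
\sigma_r(L_{g1})\ge\mu/(8\kappa)\qquad(g=1,\dots,G). \tag{S.7}
$$

For $g=1$, Lemma S.2 gives $\|L_{11}-L^*_{11}\|\le2\varepsilon$, which suffices.

Suppose that (S.7) holds for $g-1$. Lemma S.1 applies at $g-1$ with $\theta\le8\kappa\varepsilon/\mu$. In its normalization, $\sigma_r(\Gamma_{g-1})\ge1/2$ and $\sigma_r(V_1)\ge1/(2\kappa)$. Let $Q$ project on the column space of $V_{<g}$. Then

$$
R_{g,<g}Q=(\Lambda_g\Gamma_{g-1}-U_g)V_{<g}'+E_{g,<g}Q.
$$

By Lemma S.2, the first term on the right has norm at most $2\varepsilon$. Its first column block is $\Lambda_g\Gamma_{g-1}V_1'-L_{g1}$. Hence

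$$
\sigma_r(L_{g1})\ge\mu/(4\kappa)-2\varepsilon\ge\mu/(8\kappa).
$$

This proves (S.7). At $g=G$ it gives $\rho(L)\ge\mu/(8\kappa)$, and Theorem 3.1(i) completes the proof. $\square$

**Proof of Theorem 3.4.** Merge the row blocks into four groups: those before $g$, block $g$, block $g+1$, and those after $g+1$. Do the same for the columns.

For $i=1,4$, let $u_i^*$ and $v_i^*$ be arbitrarily small perturbations of the corresponding parts of $\Lambda$ and $F$. For $i=2,3$, let them be arbitrarily small matrices with $r$ columns. Choose all of them so that their restriction to each original block has rank $r$.

Let $w=(u_1,\dots,u_4,v_1,\dots,v_4,\Theta_1,\Theta_2,\Theta_3)$, where the $\Theta_i$ are $r\times r$ and $v_i^{*\prime}v_i=v_i^{*\prime}v_i^*$. Form the matrix whose merged block $(i,j)$ is

$$
u_i\Theta_{i-1}\cdots\Theta_jv_j'\qquad(j\le i),
$$

with an empty product when $i=j$. Let $\Phi(w)$ be its image under $\mathcal M$. Put $w^*=(u^*,v^*,0,0,0)$.

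The derivative of $\Phi$ at $w^*$ is injective. Indeed, $\dot\Theta_i$ appears only through $u_{i+1}^*\dot\Theta_iv_i^{*\prime}$, in merged block $(i+1,i)$. Suppose next that the derivative vanishes in the $i$th diagonal merged block. Its first column block gives $\dot u_i=u_i^*H$ for some $H$, and its last row block then gives $\dot v_i=-v_i^*H'$. The normalization forces $H=0$.

Let $Y^\dagger$ be $\Phi(w^*)$ with $u_4^*v_1^{*\prime}$ inserted in merged block $(4,1)$. Up to an arbitrarily small term, $Y^\dagger$ is obtained from $\mathcal ML^*$ by erasing row and column blocks $g$ and $g+1$. So we can arrange that $\|Y^\dagger-\mathcal ML^*\|_F<\nu_g+\zeta$. Moreover,

$$
\|Y^\dagger-\Phi(w)\|_F^2=\text{const}+\|\Phi(w)-\Phi(w^*)\|_F^2-2\langle u_4^*v_1^{*\prime},u_4\Theta_3\Theta_2\Theta_1v_1'\rangle.
$$

The last term is cubic in the $\Theta_i$, so $w^*$ is a nondegenerate local minimizer.

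For $Y$ near $Y^\dagger$, the implicit function theorem gives a local minimizer $w(Y)$. Its derivative at $Y^\dagger$ is the pseudo-inverse of the derivative of $\Phi$, and is therefore surjective. Consequently, there are open sets of $Y$ arbitrarily close to $Y^\dagger$ on which all three matrices $\Theta_i(Y)$ are invertible. On these sets $\Phi(w(Y))=\mathcal M(UV')$, where

$$
U_i=u_i\Theta_{i-1}\cdots\Theta_1,\qquad V_j'=(\Theta_{j-1}\cdots\Theta_1)^{-1}v_j'.
$$

Every pair near this $(U,V)$ corresponds to a point near $w(Y)$. To see this, put $H_j=(v_j^{*\prime}V_j)^{-1}v_j^{*\prime}v_j^*$ and take

$$
v_j=V_jH_j,\qquad u_j=U_j(H_j')^{-1},\qquad \Theta_j=H_{j+1}'(H_j')^{-1}.
$$

Thus $(U,V)$ is a local minimizer of SSR. Its base block is part of $u_4\Theta_3\Theta_2\Theta_1v_1'$, which tends to zero as $Y\to Y^\dagger$.

Finally, the base block of $Y$ is arbitrarily close to $L^*_{G1}$. The value of SSR at this minimizer is therefore at least $\sigma^2/\kappa^2-o(1)$, whereas $\mathrm{SSR}(L^*)\le(\nu_g+\zeta)^2$. $\square$

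**Proof of Proposition 3.1.** Here $\mathcal M$ still refers to $\mathcal X$. Let $\mathcal P_{\mathcal Z}$ project on $\mathcal Z$, and put $\mathcal M_1=\mathcal M-\mathcal P_{\mathcal Z}$. We may assume that $Y=L^*+E$ with $E=\mathcal M_1E$.

By (S.6), $\omega G\le c$. For $\Delta$ of rank at most $2r$, (S.2) gives

$$
\|\mathcal P_{\mathcal Z}\Delta\|_F^2\le2r\omega\min\{\|\Delta\|_F^2,\ G\|\mathcal M\Delta\|_F^2\}. \tag{S.8}
$$

Hence $\|\mathcal M_1\Delta\|_F^2\ge\frac12\|\mathcal M\Delta\|_F^2$. Steps 1, 2 and 4 in the proof of Theorem 3.1 therefore apply with $\mathcal M_1$ in the criterion. It remains to show that every second-order point $L$ lies within $C\varepsilon$ of $L^*$.

The normal equations give $\|\mathcal M_1L\|_F^2=\langle\mathcal M_1L,L^*\rangle+\langle E,L\rangle$. By (S.2) and (S.6), $\|\mathcal ML\|_F\le C\sigma$. Put $Z=\mathcal P_{\mathcal Z}(L-L^*)$. Then (S.8) gives $\|Z\|\le C\omega\sqrt G\,\sigma$.

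The nested criterion with data $Y+Z$ majorizes the present criterion and agrees with it at $L$. So $L$ is a second-order point of that criterion as well. Theorem 3.3 gives

$$
\|L-L^*\|_F\le C(\varepsilon+\|Z\|).
$$

By (S.8), $\|Z\|\le\sqrt{2r}\,\omega\|L-L^*\|_F$, and this term can be absorbed on the left. $\square$

**Proof of Corollary 4.1.** The conditions give $\sigma\asymp S$, $\kappa=O(1)$ and $\mu/\sqrt S\to\infty$. Also $\|\mathcal M\xi\|\le\|\xi\|_F=o_P(\sqrt S)$.

By Latała (2005), a matrix with independent centered entries and bounded fourth moments, whose dimensions are $O(S)$, has norm $O_P(\sqrt S)$. In example (c), this applies to $\mathcal M\eta$. In example (b), it applies to $\eta$. It also applies to $\mathcal P\eta$, written as the matrix of treated cohort-period sums divided by the square roots of the cohort sizes. Hence $\varepsilon=O_P(\sqrt S)$, and Theorem 3.3 applies. $\square$

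**Proof of Theorem 4.1.** We have $G=2$, $\rho(L^*)\asymp\sigma\asymp S$, $\|\xi\|=o_P(\sqrt S)$ and $\varepsilon\le2\|E\|=O_P(\sqrt S)$. The uniqueness assertions follow from Theorems 3.1 and 3.3.

Put $\gamma=\widehat\delta-\delta\in\mathbb R^T$, with zeros before $T_0$, and put $\tilde E=E-d\gamma'$. Then $L^*+\tilde E=\widehat L+R$ and $d\gamma'=\mathcal P(E+L^*-\widehat L)$. Hence $\|\tilde E\|$ and $\|R\|$ are $O_P(\sqrt S)$.

*Step 1: expansion of the projection.* Let $P$ and $Q$ project on the column and row spaces of $L^*$. Let $\widehat P$ and $\widehat Q$ do so for $\widehat L$. They differ from $P$ and $Q$ by $O_P(S^{-1/2})$. Write $P_\perp=I-P$, $\widehat P_\perp=I-\widehat P$ and $J=(L^*)^+$.

Multiply $\widehat P_\perp(L^*+\tilde E)=R$ on the right by $J$. Since $RJ=R(Q-\widehat Q)J=O_P(S^{-1})$,

$$
\widehat P_\perp P=-H+O_P(S^{-1}),\qquad H=P_\perp\tilde EJ.
$$

Since also $P_\perp\widehat PP_\perp=O_P(S^{-1})$,

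$$
\widehat P_\perp=P_\perp-H-H'+O_P(S^{-1}). \tag{S.9}
$$

For nonrandom $w$, the assumptions on $\eta$ and $\xi$ give

$$
d'P_\perp Ew=o_P(S\|w\|). \tag{S.10}
$$

*Step 2: $Q\gamma=o_P(1)$.* Let $b$ be nonrandom and supported on the post-period, with $\|b\|\le1$. The normal equations for $\delta$ give $d'\widehat P_\perp(L^*+\tilde E)b=0$. By (S.9),

$$
d'P_\perp\tilde E(I-Q)b=O_P(\sqrt S).
$$

Since $d'P_\perp d\asymp S$, (S.10) yields $\gamma'(I-Q)b=o_P(1)$.

Let $\bar F$ be an orthonormal basis of the factor space. Take for $b$ the columns of $\bar F$ with their pre-period entries set to zero. We obtain

$$
\gamma'\bar F\,(\bar F_{\rm pre}'\bar F_{\rm pre})=o_P(1).
$$

The matrix in parentheses has a bounded inverse by Assumption 4.1. This proves the claim.

*Step 3: the coefficient at date $t$.* Let $E_t$ be the $t$th column of $E$. The normal equation for $\delta_t$ and (S.9) give

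$$
(d'\widehat P_\perp d)\gamma_t=d'P_\perp E_t-d'P_\perp\tilde EQe_t-d'HE_t-d'H'E_t+O_P(1).
$$

We show that the three subtracted terms are $o_P(\sqrt S)$.

For the first, use $\|Qe_t\|=O(S^{-1/2})$, (S.10) and Step 2.

For the second, $\|PE_t\|=O_P(1)$ implies $\|JE_t\|=O_P(S^{-1})$. Hence $d'HE_t=O_P(1)$.

For the third, put $v=Jd$. This vector is nonrandom, lies in the factor space, and has entries of order $S^{-1}$. We have $\|P_\perp E_t-\eta_t\|=O_P(1)$, $\|\tilde Ev\|=O_P(1)$ and $\|\xi v\|=o_P(1)$. By Step 2, also $\|d\gamma'v\|=o_P(1)$. Therefore

$$
d'H'E_t=\sum_s\Big(\sum_lv_l\eta_{sl}\Big)\eta_{st}+o_P(\sqrt S).
$$

The summands are independent. Their means are $O(S^{-1})$, and by Hölder's inequality their $L^{4/3}$ norms are $O(S^{-1/2})$. The inequality of von Bahr and Esseen (1965) shows that the sum is $O_P(S^{1/4})$.

Finally, $d'P_\perp\xi_t=o_P(\sqrt S)$, $d'\widehat P_\perp d/d'P_\perp d\to1$ in probability, and $P_\perp d=\tilde d$. $\square$

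## S.2 Technical Details for the Main Proofs

The first two lemmas use the conventions for nested regressors stated at the start of Section S.1.

**Lemma S.1.** *Let $L$ be a root and let $g\le G$. Suppose that $m=\sigma_r(L_{\ge g,1})>0$ and that $\theta=\varepsilon/m\le c$. Then $L$ has a factorization $UV'$, again a root, such that $\sigma_r(V_1)\ge1/(2\kappa)$ and*

$$
\|V_{\le g}-F_{\le g}\|_F+\max_{h\le g}\|\Gamma_h-I\|\le C\theta\le\tfrac12,
$$

*where $B_h=V_{\le h}'V_{\le h}$ and $\Gamma_h=F_{\le h}'V_{\le h}B_h^{-1}$.*

**Proof.** For $h\le g$, the matrix $A_h=U_{\ge h}'U_{\ge h}$ is invertible. Put

$$
K_h=A_h^{-1}U_{\ge h}'\Lambda_{\ge h},\qquad W_h=U_{\ge h}'E_{\ge h,h},\qquad Z_h=A_h^{-1}W_h.
$$

The equation $R'U=0$ gives

$$
V_h'=K_hF_h'+Z_h. \tag{S.11}
$$

*Normalization.* Since $L_{\cdot1}=UK_1F_1'+UZ_1$ and $\|UZ_1\|\le\varepsilon$, we have $\sigma_r(UK_1)\ge m/2$. Replace $(U,V)$ by $(UK_1,V(K_1')^{-1})$. Then $K_1=I$ and $\|V_1-F_1\|\le2\theta$. For small $c$,

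$$
\|V_1\|\le2,\qquad \sigma_r(V_1)\ge\frac1{2\kappa},\qquad \sigma_r(U_{\ge g})\ge\frac m2,\qquad \|\Gamma_1-I\|\le4\kappa\theta.
$$

In particular, $\|B_h^{-1}\|\le4\kappa^2$ for all $h$.

*Total noise.* Because $E$ is block lower triangular, $W_l=U_{\ge h}'E_{\ge h,l}$ for all $l\ge h$. Hence $\sum_{l=h}^gW_lW_l'\preceq\varepsilon^2A_h$, and Lemma S.5 gives

$$
\sum_{h\le g}\|Z_h\|_F^2\le C\theta^2. \tag{S.12}
$$

*An exact identity.* Let $2\le h\le g$. From $RV=0$ we have $U_{\ge h}'R_{\ge h,\cdot}V=0$. For $l\ge h$, triangularity gives $U_{\ge h}'R_{\ge h,l}=U'R_{\cdot l}=0$. Subtracting,

$$
U_{\ge h}'R_{\ge h,<h}V_{<h}=0.
$$

On this rectangle $R=\Lambda F'+E-UV'$. Therefore

$$
K_h\Gamma_{h-1}=I-\Xi_h,\qquad \Xi_h=A_h^{-1}U_{\ge h}'E_{\ge h,<h}V_{<h}B_{h-1}^{-1},\qquad \|\Xi_h\|\le4\kappa\theta. \tag{S.13}
$$

*Propagation.* Suppose that $\|\Gamma_{h-1}-I\|\le1/2$. By (S.13), $\|K_h\|\le3$ and

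$$
\|I-\Gamma_{h-1}K_h\|=\|\Gamma_{h-1}\Xi_h\Gamma_{h-1}^{-1}\|\le12\kappa\theta.
$$

The definition of $\Gamma_h$ and (S.11) give

$$
\Gamma_h-\Gamma_{h-1}=(F_h'-\Gamma_{h-1}V_h')V_hB_h^{-1}
=\big\{(I-\Gamma_{h-1}K_h)F_h'-\Gamma_{h-1}Z_h\big\}V_hB_h^{-1}.
$$

Consequently,

$$
\|\Gamma_h-\Gamma_{h-1}\|\le C\big(\theta\|F_h\|_F+\|Z_h\|_F\big)\big(\|F_h\|_F+\|Z_h\|_F\big).
$$

By (S.12) and $\sum_h\|F_h\|_F^2=r$, the right-hand sides sum to at most $C\theta$, whatever the value of $g$. For small $c$, induction gives $\|\Gamma_h-I\|\le C\theta$ for all $h\le g$. Then $\|K_h-I\|\le C\theta$ by (S.13). Equations (S.11) and (S.12) complete the proof. $\square$

The next lemma reduces a second-order point to an ordinary principal components problem. The reduction resembles the two-site step for tensor trains (Holtz, Rohwedder and Schneider, 2012). The last part of its proof is the classical argument of Baldi and Hornik (1989).

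**Lemma S.2.** *Let $(U,V)$ be a second-order point and let $g\le G$. If $Q$ projects on the column space of $V_{<g}$, then*

$$
\big\|[R_{g,<g}Q,\ R_{gg}]\big\|\le\varepsilon.
$$

**Proof.** Let $\mathcal U$ be the direct sum of row block $g$ and the column space of $U_{>g}$. Let $\mathcal V$ be the direct sum of the column space of $V_{<g}$ and column block $g$. Put

$$
\bar U=U_{\ge g},\qquad \bar V=V_{\le g},\qquad \bar Y=P_{\mathcal U}Y_{\ge g,\le g}P_{\mathcal V},\qquad \bar R=\bar Y-\bar U\bar V'.
$$

It suffices to show that $\|\bar R\|\le\varepsilon$.

Take any $\dot U$ with columns in $\mathcal U$ and any $\dot V$ with columns in $\mathcal V$. Write $\dot U_{>g}=U_{>g}H_1$ and $\dot V_{<g}=V_{<g}H_2$. Consider the curve

$$
\bar U+t\dot U,\qquad \bar V+t\dot V,\qquad V_{>g}(I+tH_1')^{-1},\qquad U_{<g}(I+tH_2')^{-1}.
$$

It leaves $L_{<g,<g}$ and $L_{>g,>g}$ unchanged. These two submatrices contain every lower triangular block outside $L_{\ge g,\le g}$. Along the curve, SSR therefore equals a constant plus

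$$
\|\bar Y-(\bar U+t\dot U)(\bar V+t\dot V)'\|_F^2.
$$

The first derivative vanishes, so $\bar R\bar V=0$ and $\bar R'\bar U=0$.

If $\bar R\ne0$, let $p$ and $q$ be its leading left and right singular vectors. Take $\dot U=px'$ and $\dot V=qy'$. Nonnegativity of the second derivative gives

$$
\|\bar Vx\|^2+\|\bar Uy\|^2\ge2\|\bar R\|\,x'y\qquad(x,y\in\mathbb R^r).
$$

This forces $\bar U$ and $\bar V$ to have rank $r$. Minimizing over $y$ gives $\bar V'\bar V\succeq\|\bar R\|^2(\bar U'\bar U)^{-1}$, that is, $\sigma_r(\bar U\bar V')\ge\|\bar R\|$.

The matrices $\bar U\bar V'$ and $\bar R$ have orthogonal row spaces and orthogonal column spaces. Hence $\|\bar R\|=\sigma_{r+1}(\bar Y)$. This is at most $\varepsilon$, because $\bar Y$ is within $\varepsilon$ of a matrix of rank at most $r$. $\square$

For the converse we need minors of a space $\mathcal X\subset\mathbb R^{p\times q}$. After an invertible change of row coordinates, a *deletion* removes the last row of every element. A *restriction* keeps the elements whose last row is zero, and then removes that row. Column operations are analogous. A *minor* is the result of a sequence of these operations.

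**Lemma S.3.** *Suppose that $\mathcal X\subset\mathbb R^{p\times q}$ is not nested. There are $\Omega\in\mathbb R^{q\times p}$ and invertible matrices $W_1,W_2$ such that*

$$
\psi(X)=\|W_1X(I+\Omega X)^{-1}W_2\|_F^2,\qquad X\in\mathcal X,
$$

*has a critical point $X_*\ne0$ with nonsingular Hessian. In the two special cases of Theorem 3.2, it can be taken to be a local minimizer.*

**Proof.** Call a space *ambiguous* if such a critical point exists. Each of the following three facts also holds for the stronger property that the Hessian is positive definite.

1. Ambiguity is invariant under transposition. It is also invariant under $X\mapsto AXB$ for invertible $A$ and $B$: replace $(\Omega,W_1,W_2)$ by $(B^{-1}\Omega A^{-1},W_1A^{-1},B^{-1}W_2)$.

2. Ambiguity is an open property among subspaces of a given dimension, by the implicit function theorem.

3. Suppose that $\mathcal X=\mathcal X_1\oplus\mathcal X_2$, where $\mathcal X_1$ is supported on the first $p-1$ rows and $\mathcal X_2$ on the last row. If $\mathcal X_1$ is ambiguous, so is $\mathcal X$. Indeed, padding $\Omega$ with a zero column and $W_1$ with a unit diagonal entry gives
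$$
\psi_1(X_1)+\|X_2(I+\Omega X_1)^{-1}W_2\|_F^2,
$$
which has the required critical point at $(X_*,0)$.

Now multiply the last row of every element of $\mathcal X$ by $t$. As $t\to0$, the resulting space converges to a direct sum as in fact 3, with $\mathcal X_1$ the deletion. As $t\to\infty$, it converges to such a sum with $\mathcal X_1$ the restriction. By facts 1–3, a space with an ambiguous minor is ambiguous. By Lemma S.6, it remains to treat non-nested subspaces of $\mathbb R^{2\times2}$.

Up to invertible changes of coordinates, there are three cases.

- In dimension one, the generator is invertible, and the space is $\operatorname{span}(I)$.
- In dimension two, the space contains an invertible matrix, since otherwise its elements share a row or a column direction and it is nested. So it is $\operatorname{span}(I,Z)$ with $Z$ non-scalar, and after a similarity $Z_{12}\ne0$. Conjugating by $\operatorname{diag}(t,1)$ and letting $t\to\infty$ gives $\operatorname{span}(I,e_1e_2')$. By fact 2, it suffices to treat this limit.
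- In dimension three, the orthogonal complement is generated by an invertible matrix. The space is $\operatorname{span}(I,e_1e_2',e_2e_1')$.

Take $\Omega=e_1e_1'$ and $W_1=W_2=I$. For $X=xI+ye_1e_2'+ze_2e_1'$,

$$
\psi=\frac{x^2+y^2+z^2}{(1+x)^2}+\Big(x-\frac{yz}{1+x}\Big)^2.
$$

At $(x,y,z)=(-2,0,0)$, its second-order Taylor polynomial is

$$
8+6(x+2)^2+y^2+z^2-4yz.
$$

The quadratic part is nondegenerate in all three cases, and positive definite in the first two.

If $\dim\mathcal X\le2$, every minor has dimension at most two. Suppose instead that $\mathcal X$ is spanned by products $a_ib_j'$. The index sets $\{j:a_ib_j'\in\mathcal X\}$ cannot be totally ordered by inclusion, because $\mathcal X$ is not nested. Two incomparable sets give a restriction equal to the $2\times2$ diagonal matrices, which has dimension two. $\square$

## S.3 Preliminary Lemmas

**Lemma S.4.** *If $\operatorname{rank}L=\operatorname{rank}L_{G1}$, then $L=L_{\cdot1}L_{G1}^+L_{G\cdot}$. Consider triples with $\|A_1\|,\|A_2\|\le2\sigma$, $\operatorname{rank}B=r$ and $\sigma_r(B)\ge\sigma/(2\kappa)$. On this set, the map $(A_1,B,A_2)\mapsto A_1B^+A_2$ is Lipschitz in both the spectral and the Frobenius norm, with a constant depending only on $\kappa$.*

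**Proof.** The identity follows by substituting a full-rank factorization of $L$. The second assertion follows from the bound

$$
\|B_1^+-B_2^+\|\le3\max(\|B_1^+\|,\|B_2^+\|)^2\,\|B_1-B_2\|,
$$

which also holds with the two differences measured in Frobenius norm (Wedin, 1973). $\square$

The next lemma is a matrix Hardy inequality. Its interpolation argument is adapted from Culiuc and Treil (2019).

**Lemma S.5.** *Let $A_1\succeq\dots\succeq A_g\succeq a^2I_r$ with $a>0$. Suppose that $\sum_{l=h}^gW_lW_l'\preceq\varepsilon^2A_h$ for every $h$. Then*

$$
\sum_{h\le g}\|A_h^{-1}W_h\|_F^2\le C_r\,\varepsilon^2/a^2,
$$

*where $C_r$ depends only on $r$.*

**Proof.** Assume $\varepsilon>0$, and put $N_h=\varepsilon^{-2}\sum_{l=h}^gW_lW_l'$. For $s\ge1$, let $H_h=A_h+sN_h$ and $H_{g+1}=a^2I$. Then

$$
\varepsilon^{-2}H_h^{-1}W_hW_h'H_h^{-1}\preceq H_h^{-1}(H_h-H_{h+1})H_h^{-1}\preceq H_{h+1}^{-1}-H_h^{-1}.
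$$

Taking traces and summing gives

$$
\sum_h\|(A_h+sN_h)^{-1}W_h\|_F^2\le r\varepsilon^2/a^2. \tag{S.14}
$$

By Cramer's rule, $\det(I+sA_h^{-1}N_h)\,(A_h+sN_h)^{-1}$ is a polynomial in $s$ of degree at most $r-1$. Its $r$th finite difference vanishes, so

$$
A_h^{-1}=\sum_{s=1}^r(-1)^{s-1}\binom rs\det(I+sA_h^{-1}N_h)\,(A_h+sN_h)^{-1}.
$$

Since $0\preceq N_h\preceq A_h$, each determinant lies in $[1,(1+r)^r]$. The triangle inequality and (S.14) prove the claim. $\square$

**Lemma S.6.** *Every non-nested space has a non-nested $2\times2$ minor.*

**Proof.** Replace the space by a non-nested minor $\mathcal X\subset\mathbb R^{p\times q}$ with $p+q$ minimal. Every space with one row or one column is nested, so $p,q\ge2$. Suppose that $p\ge3$; the case $q\ge3$ is symmetric.

Nested spaces are spanned by their rank-one elements. An element of $\mathcal X$ of rank less than $p$ belongs to a restriction, which is nested. It is therefore a sum of rank-one elements of $\mathcal X$. A deletion is nested as well. Lifting its rank-one generators shows that $\mathcal X$ is spanned by elements of rank at most $2<p$. Hence $\mathcal X$ is spanned by its rank-one elements.

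For $a\ne0$, put $\mathcal T(a)=\{b:ab'\in\mathcal X\}$. Suppose that these subspaces were totally ordered by inclusion. Listing them as $\mathcal T_1\supset\mathcal T_2\supset\cdots$ and putting

$$
\mathcal D_g=\{a:ab'\in\mathcal X\text{ for all }b\in\mathcal T_g\}
$$

would show that $\mathcal X$ is nested.

There are therefore vectors with $a_1b_1',a_2b_2'\in\mathcal X$ and $a_1b_2',a_2b_1'\notin\mathcal X$. Restrict $\mathcal X$ to $\operatorname{span}(a_1,a_2)\otimes\operatorname{span}(b_1,b_2)$. The result contains the diagonal matrices and neither off-diagonal coordinate matrix. It is thus either the diagonal space or a hyperplane whose normal has rank two. Neither is nested, which contradicts minimality. $\square$
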